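# Decentralized Linear-Quadratic Team Games with Independent Nonanticipative Information Structures: A Direct Derivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Charalambous and Ahmed on linear-quadratic stochastic differential teams in which each decision maker observes its own Brownian motion. We write down a strategy and establish its optimality and uniqueness by one integration by parts. The proof uses no maximum principle, backward stochastic equation theory, filtering theory or dynamic programming. It applies to any number of decision makers and to non-Gaussian initial states. It also solves explicitly the fixed point equations that appear in the original theorem.

**Index Terms.** Team Games, Stochastic Differential Systems, Decentralized Strategies, Riccati Equations.

## I. Introduction

In [1, Theorem 3], Charalambous and Ahmed computed the team optimal strategies for two coupled linear subsystems with a quadratic pay-off, when each Decision Maker (DM) observes only the Brownian motion driving its own subsystem. Each optimal decision is affine in the DM's estimate of the state and in the average decision of the other DM.

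Their derivation starts from the stochastic maximum principle of [2], recalled without proof as [1, Theorem 2]. It solves the adjoint equation, derives filters and predictors, and identifies an affine form for the conditional adjoint processes by matching iterated integrals. It ends with coupled forward-backward equations for the averages, whose solvability is not examined. The journal version [3] is also based on the maximum principle.

The closest alternative technique splits a problem into orthogonal parts, each with its own Riccati equation. It has been used for decentralized control under other information structures [4]–[6] and for mean-field control [7], [8]; see also [9] for finite population teams. The shape of our candidate strategy is taken from this work, especially from Lamperski and Lessard [5]. In [5], optimality rests on a linearity theorem and dynamic programming. In [6] and [8], an arbitrary strategy, its state and its pay-off are all decomposed, and the resulting control problems are solved separately.

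Here the competing strategy is never decomposed, and no auxiliary control problem is solved. We check only that the pay-off has no linear term at the candidate. This test is Radner's stationarity condition [10], verified through independence as in Gattami's treatment of static teams [11]. The integration by parts is the classical duality calculation [12]. Our contribution is an explicit process, (17) below, which makes the test immediate for the problem of [1], together with the solution of the equations for the averages. We obtain the following conclusions.

1. Theorem 3 of [1] holds for any number of DMs and any square integrable initial state independent of the noises.
2. The team optimal strategy exists and is unique, and it is the only person-by-person optimal strategy.
3. The equations for the averages have exactly one solution, which is given by the centralized Riccati equation.

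Section II states the problem. Section III treats the Riccati equations, the averages and the optimal strategies, in that order. Section IV comments on the scope of the argument.

## II. Team and Person-by-Person Optimality

### A. Distributed Stochastic Differential Decision Systems

Let $\mathbb Z_N=\{1,\dots,N\}$. A sum over $j\ne i$ always runs over $\mathbb Z_N\setminus\{i\}$. A star denotes transposition, and time arguments are usually omitted. Solutions of ordinary differential equations are absolutely continuous, and the equations hold almost everywhere.

**Admissible Strategies.** For $i\in\mathbb Z_N$, let $W^i$ be a standard Brownian motion in $\mathbb R^{m_i}$, with completed natural filtration $\{\mathcal G^i_{0,t}\}$. Let $\mathbb U^i$ be the space of $\mathbb R^{d_i}$-valued processes $u^i$ that are progressively measurable for this filtration and satisfy $\mathbb E\int_0^T|u^i_t|^2dt<\infty$. Put $\mathbb U=\mathbb U^1\times\dots\times\mathbb U^N$. Strategies that agree $dt\times d\mathbb P$-a.e. are identified.

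**Dynamics.** For $u\in\mathbb U$, the state $x(t)\in\mathbb R^n$ solves

$$
dx=(Ax+Bu)\,dt+\sum_{i=1}^N G^{(i)}dW^i,\qquad x(0)=x_0,\qquad B=[B^{(1)},\dots,B^{(N)}].\tag{1}
$$

**Pay-off Functional.** With $R=(R_{ij})$ partitioned according to the DMs,

$$
J(u)=\frac12\,\mathbb E\Big\{\int_0^T\big(\langle x,Hx\rangle+\langle u,Ru\rangle\big)dt+\langle x(T),Mx(T)\rangle\Big\}.\tag{2}
$$

**Assumptions 1.**

- **(A1)** $A,B,G^{(i)},H,R$ are deterministic, bounded and measurable on $[0,T]$.
- **(A2)** $H,M,R$ are symmetric, with $H\ge0$, $M\ge0$ and $R\ge\delta I$ for some $\delta>0$.
- **(A3)** $x_0,W^1,\dots,W^N$ are mutually independent, and $\mathbb E|x_0|^2<\infty$.

These assumptions are in force throughout, and $\bar x_0=\mathbb Ex_0$. The setting of [1, Theorem 3] is the case where $N=2$, $x_0$ is Gaussian, and

$$
G^{(1)}=\begin{bmatrix}G_{11}\\0\end{bmatrix},\qquad G^{(2)}=\begin{bmatrix}0\\G_{22}\end{bmatrix}.
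$$

### B. Notions of Optimality

**Problem 1** (Team optimality). Find $u^o\in\mathbb U$ such that $J(u^o)\le J(u)$ for all $u\in\mathbb U$.

**Problem 2** (Person-by-person optimality). Find $u^o\in\mathbb U$ such that $J(u^o)\le J(u)$ whenever $u\in\mathbb U$ differs from $u^o$ in the strategy of one DM only.

## III. Optimal Team Strategies for Linear-Quadratic Games

### A. Riccati Equations

We use the index $0$ for the team as a whole, setting $B^{(0)}=B$ and $R_{00}=R$. For $i=0,1,\dots,N$, let $S_i=B^{(i)}R_{ii}^{-1}B^{(i),*}$ and consider

$$
\dot K^i+A^*K^i+K^iA-K^iS_iK^i+H=0,\qquad K^i(T)=M.\tag{3}
$$

Define

$$
L_i=R_{ii}^{-1}B^{(i),*}K^i,\qquad A_i=A-B^{(i)}L_i=A-S_iK^i.\tag{4}
$$

Let $\Phi$ and $\Psi_i$ be the transition matrices of $A$ and $A_i$. The next lemma is classical [13]; we include its proof for completeness.

**Lemma 1.** *Equation (3) has a unique solution on $[0,T]$. It is symmetric, and*

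$$
K^i(t)=\Phi^*(T,t)M\Psi_i(T,t)+\int_t^T\Phi^*(s,t)H(s)\Psi_i(s,t)\,ds.\tag{5}
$$

*Proof.* There is a unique maximal solution backward from $T$. It is symmetric, since its transpose also solves (3). With the transition matrices evaluated at $(s,t)$ and all other matrices at $s$, equation (3) gives

$$
\partial_s(\Psi_i^*K^i\Psi_i)=-\Psi_i^*(H+K^iS_iK^i)\Psi_i\le0,\qquad
\partial_s(\Phi^*K^i\Phi)\ge-\Phi^*H\Phi .
$$

Integration over $[t,T]$ yields

$$
0\le K^i(t)\le\Sigma(t):=\Phi^*(T,t)M\Phi(T,t)+\int_t^T\Phi^*(s,t)H(s)\Phi(s,t)\,ds.\tag{6}
$$

The solution is therefore bounded and extends to $[0,T]$. Integrating $\partial_s(\Phi^*K^i\Psi_i)=-\Phi^*H\Psi_i$ gives (5). ∎

Equation (3) says that $\dot K^i=-(A^*K^i+H)-K^iA_i$. Hence, for any Itô process or absolutely continuous function $\zeta$ with values in $\mathbb R^n$,

$$
d(K^i\zeta)=-(A^*K^i+H)\zeta\,dt+K^i\,(d\zeta-A_i\zeta\,dt).\tag{7}
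$$

### B. The Averages: Reduction to the Centralized Equation

The theorem of [1] involves the following deterministic system for $(\bar x,\bar u,r^1,\dots,r^N)$, where $i\in\mathbb Z_N$:

$$
\dot{\bar x}=A\bar x+B\bar u,\qquad \bar x(0)=\bar x_0,\tag{8}
$$

$$
\bar u^i=-R_{ii}^{-1}\Big\{B^{(i),*}(K^i\bar x+r^i)+\sum_{j\ne i}R_{ij}\bar u^j\Big\},\tag{9}
$$

$$
\dot r^i=-A_i^*r^i-K^i\sum_{j\ne i}\big(B^{(j)}-B^{(i)}R_{ii}^{-1}R_{ij}\big)\bar u^j,\qquad r^i(T)=0.\tag{10}
$$

For $N=2$, only the notation differs from [1]. There, each $K^i$ in (10), including the one in $A_i^*=A^*-K^iS_i$, is written out as the right side of (5). Also, (9) is solved for $\bar u$ by inverting the nonsingular matrix $\operatorname{diag}(R_{11}^{-1},R_{22}^{-1})R$.

**Lemma 2.** *The system (8)–(10) has exactly one solution, namely*

$$
\bar x(t)=\Psi_0(t,0)\bar x_0,\qquad \bar u=-L_0\bar x,\qquad r^i=(K^0-K^i)\bar x.\tag{11}
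$$

*Proof.* Suppose (8) and (9) hold. Denote the sum in (10) by $c^i$, and put $\lambda^i=K^i\bar x+r^i$. Substituting (9) for $\bar u^i$ in (8) gives $\dot{\bar x}-A_i\bar x=c^i-S_ir^i$. By (7),

$$
\dot\lambda^i+A^*\lambda^i+H\bar x=\dot r^i+A_i^*r^i+K^ic^i .
$$

So (10) holds if and only if $\lambda^i$ equals the solution $\lambda$ of

$$
\dot\lambda=-A^*\lambda-H\bar x,\qquad\lambda(T)=M\bar x(T),\tag{12}
$$

which does not depend on $i$. The system is thus equivalent to (8), (12), $r^i=\lambda-K^i\bar x$ and $R\bar u+B^*\lambda=0$. The last equation is (9), multiplied by $R_{ii}$ and stacked over $i$.

Now replace the unknown $\lambda$ by $r^0=\lambda-K^0\bar x$. With $\bar u=-R^{-1}B^*\lambda$, equation (8) becomes $\dot{\bar x}-A_0\bar x=-S_0r^0$. By (7), equation (12) then becomes $\dot r^0=-A_0^*r^0$, $r^0(T)=0$. This holds exactly when $r^0=0$, which gives (11). ∎

### C. Decentralized Information Structures

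We now prove [1, Theorem 3], together with existence and uniqueness.

**Theorem 1** (Optimal decentralized strategies). *Problem 1 has a unique solution $u^o$. Let $x^o$ be its state, let $\hat x^i(t)=\mathbb E\{x^o(t)\mid\mathcal G^i_{0,t}\}$, and let $(\bar x,\bar u,r^1,\dots,r^N)$ be the solution of (8)–(10). Then $\mathbb Ex^o=\bar x$, $\mathbb Eu^o=\bar u$, and for every $i\in\mathbb Z_N$,*

$$
u^{i,o}=-R_{ii}^{-1}B^{(i),*}\big(K^i\hat x^i+r^i\big)-R_{ii}^{-1}\sum_{j\ne i}R_{ij}\bar u^j,\tag{13}
$$

$$
d\hat x^i=\Big(A\hat x^i+B^{(i)}u^{i,o}+\sum_{j\ne i}B^{(j)}\bar u^j\Big)dt+G^{(i)}dW^i,\qquad\hat x^i(0)=\bar x_0.\tag{14}
$$

*Proof.* **Step 1: the candidate.** Put $\xi^0=\bar x$, so that $\dot\xi^0=A_0\xi^0$ and $\bar u=-L_0\xi^0$ by (11). For $i\in\mathbb Z_N$, define

$$
d\xi^i=A_i\xi^i\,dt+G^{(i)}dW^i,\quad\xi^i(0)=0,\qquad u^{i,o}=\bar u^i-L_i\xi^i.\tag{15}
$$

Each such $\xi^i$ is square integrable, has mean zero and is adapted to $W^i$. Thus $u^o\in\mathbb U$ and $\mathbb Eu^o=\bar u$.

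Since $Bu^o=-\sum_{i=0}^NB^{(i)}L_i\xi^i$, the sum $z=\sum_{i=0}^N\xi^i$ solves (1) with input $u^o$ and initial value $\bar x_0$. Hence

$$
x^o=z+e,\qquad e(t)=\Phi(t,0)(x_0-\bar x_0).\tag{16}
$$

For $j\in\mathbb Z_N\setminus\{i\}$, the processes $\xi^j$ and $e$ have mean zero and are independent of $W^i$. Therefore $\hat x^i=\bar x+\xi^i$ and $\mathbb Ex^o=\bar x$. Adding $-L_i\xi^i$ to (9) gives (13). Adding (8) to the equation for $\xi^i$ gives (14).

**Step 2: an explicit adjoint process.** Define

$$
p=\sum_{i=0}^NK^i\xi^i.\tag{17}
$$

Summing (7) with $\zeta=\xi^i$ over $i$, we get

$$
dp=-(A^*p+Hz)\,dt+\sum_{i=1}^NK^iG^{(i)}dW^i,\qquad p(T)=Mz(T).\tag{18}
$$

Consider the $i$th block of $Ru^o+B^*p$. The terms in $\xi^0$ cancel because $RL_0=B^*K^0$. The terms in $\xi^i$ cancel because $R_{ii}L_i=B^{(i),*}K^i$. What remains is

$$
(Ru^o+B^*p)^i=\sum_{j\ne i}\big(B^{(i),*}K^j-R_{ij}L_j\big)\xi^j,
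$$

which has mean zero and is independent of $W^i$. Every $v^i\in\mathbb U^i$ is a functional of $W^i$, so

$$
\mathbb E\int_0^T\langle v,Ru^o+B^*p\rangle\,dt=0\qquad\text{for all }v\in\mathbb U.\tag{19}
$$

**Step 3: integration by parts.** Let $v\in\mathbb U$. The state of $u^o+v$ is $x^o+y$, where $\dot y=Ay+Bv$ and $y(0)=0$. Expanding (2) gives $J(u^o+v)=J(u^o)+D+q(v)$, where

$$
D=\mathbb E\Big\{\int_0^T\big(\langle y,Hx^o\rangle+\langle v,Ru^o\rangle\big)dt+\langle y(T),Mx^o(T)\rangle\Big\}
$$

and $q(v)$ is the right side of (2) with $(y,v)$ in place of $(x,u)$.

The process $y$ is a functional of the Brownian motions, so it is independent of the mean zero process $e$. We may therefore replace $x^o$ by $z$ in $D$. Since $y$ has finite variation, (18) gives

$$
d\langle y,p\rangle=\big(\langle v,B^*p\rangle-\langle y,Hz\rangle\big)dt+\sum_{i=1}^N\langle y,K^iG^{(i)}dW^i\rangle .
$$

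The stochastic integrals have mean zero, because $K^iG^{(i)}$ is bounded and $\mathbb E\int_0^T|y|^2dt<\infty$. Integrating, and using $y(0)=0$, $p(T)=Mz(T)$ and (19), we find

$$
D=\mathbb E\int_0^T\langle v,Ru^o+B^*p\rangle\,dt=0 .
$$

By (A2),

$$
J(u^o+v)-J(u^o)=q(v)\ge\frac\delta2\,\mathbb E\int_0^T|v_t|^2dt.\tag{20}
$$

Hence $u^o$ is the unique team optimal strategy. ∎

**Corollary 1** (Person-by-person optimality). *The strategy $u^o$ is also the only solution of Problem 2.*

*Proof.* A team optimal strategy solves Problem 2. Conversely, suppose $u^o+v$ solves Problem 2, and let $q(\cdot,\cdot)$ be the symmetric bilinear form of $q$. By the equality in (20), $q(v,w)=0$ for every $w\in\mathbb U$ with at most one nonzero block. Since $v$ is a sum of $N$ such strategies, $q(v)=0$, and so $v=0$. ∎

**Remark 1** (Computation and the adjoint process).

**Computation.** By (11) and (15), the optimal strategies require only the $N+1$ uncoupled equations (3), with no fixed point iteration. The average decision is the centralized regulator started from $\bar x_0$. Each DM adds a correction for its own noise.

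**Adjoint Process.** With $\Sigma$ as in (6), equation (18) shows that $\psi^o=p+\Sigma e$ satisfies

$$
d\psi^o=-(A^*\psi^o+Hx^o)\,dt+\sum_{i=1}^NK^iG^{(i)}dW^i,\qquad\psi^o(T)=Mx^o(T).
$$

This is the adjoint equation of [1]. Its martingale integrand has blocks $K^iG^{(i)}$, which in general differ from the blocks $\Sigma G^{(i)}$ stated there. The discrepancy does not affect [1, Theorem 3], because the martingale term vanishes under the conditional expectations taken in its derivation.

## IV. Conclusions and Future Work

The optimal strategies of [1, Theorem 3] follow from the identity (7), the independence of the noises, and one integration by parts. The same identity solves the accompanying fixed point equations.

The argument requires information structures that are independent of one another and unaffected by the decisions. It does not address the extension to feedback information structures suggested in [1, Remark 4]. There the admissible strategies need not form a linear space, and a substitute for (19) would be needed.
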